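\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ot}{\otimes}
\newcommand{\AC}{\mathcal A}
\newcommand{\BC}{\mathcal B}
\newcommand{\EC}{\mathcal E}
\newcommand{\KC}{\mathcal K}
\newcommand{\MC}{\mathcal M}
\newcommand{\NC}{\mathcal N}
\newcommand{\OC}{\mathcal O}
\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}
\newcommand{\RC}{\mathcal R}
\newcommand{\Qo}{\mathcal Q^{(1)}}
\newcommand{\sM}{\mathsf M}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}

\title{How superadditive is a large platypus channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

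\begin{document}
\maketitle

\begin{abstract}
A platypus channel carries one private bit per use, while its quantum capacity
tends to zero with the largest eigenvalue $\|\Upsilon\|$ of the state that
defines it. This capacity is known to be superadditive. We ask how large the
effect can be, and answer the question in the limit $\|\Upsilon\|\to0$. The most
that a platypus channel can add to the quantum capacity of any other channel
tends to $\log_2\varphi\approx0.694$ qubits, where $\varphi$ is the golden
ratio. A damping channel of zero capacity attains this value. For the
$11$-dimensional channel $\MC_{11}$, our upper and lower bounds already differ
by less than $10^{-6}$. In the same limit we find the regularized quantum
capacity of a platypus channel used with an erasure channel. Fix an erasure
probability $\lambda\in[1/2,1)$, and let the ratio of the erasure dimension to
the platypus dimension diverge. The capacity then tends to $\log_2(1/z)$, where
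$z+z^{1/(1-\lambda)}=1$, whereas the single-letter coherent information tends
only to $1-\lambda$. For fixed $\lambda<1/2$ the gain from the platypus channel
tends to zero. None of the results relies on the spin alignment conjecture.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The quantum capacity $\QC$ measures what a channel can do when it is used alone.
It need not measure what the channel contributes in company, since two channels
of zero capacity can together transmit quantum information~\cite{SY}. The largest
amount that a channel can add to the capacity of another channel is its
\emph{potential quantum capacity} $\QC_p$~\cite{SSW,WY}. Restricting the
assisting channel to be symmetric between receiver and environment gives the
symmetric-side-channel capacity $\QC_{ss}$~\cite{SSW}. Both quantities involve
assisting channels of unbounded dimension. One good code gives a lower bound on
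them, but an upper bound has to control all codes for all of these channels.

The platypus channels of Leditzky, Leung, Siddhu, Smith and
Smolin~\cite{platypus}, whose qutrit members go back to~\cite{WD,Siddhu}, are
among the simplest channels for which the distinction matters. Each is specified
by a density operator $\Upsilon$. The sender either lets the channel hand
$\Upsilon$ to the environment or replaces it with a state of her own, and the
receiver learns which she did. The private capacity is exactly one bit, and the
quantum capacity is at most $\log_2(1+\sqrt{\|\Upsilon\|})$~\cite{platypus,WZM}.
Even when $\|\Upsilon\|$ is tiny, a $50\%$ erasure channel raises the rate to half
a qubit~\cite{SY,generic}, and so does a multilevel amplitude damping
channel~\cite{WZM}.

These results are lower bounds on the joint capacity. The general upper bound of
Winter and Yang~\cite{WY} also bounds the private capacity, so here it gives a
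full qubit. This leaves a natural question. How much of the private bit of a
platypus channel can be made coherent, if we may choose any assisting channel and
any code? We show that for small $\|\Upsilon\|$ the answer is neither one half
nor one.

\subsection{Main results}

Let $\varphi=(1+\sqrt5)/2$. Our first result, Theorem~\ref{thm:potential}, shows
that every platypus channel has $\QC_{ss}\ge\log_2\varphi$, and that both
$\QC_{ss}$ and $\QC_p$ tend to $\log_2\varphi$ as $\|\Upsilon\|\to0$. For the
channel $\MC_{d+1}$, whose state $\Upsilon$ is maximally mixed in dimension $d$,
the error is at most $\exp(-\Omega(d^2/\log d))$. The bounds are informative in
small dimensions too. For the qutrit channel $\NC_{1/2}$ they give
$0.748\le\QC_{ss}\le\QC_p\le0.796$ qubits. Whenever $\Upsilon$ is mixed, $\QC_p$
is strictly smaller than the private capacity.

Our second result, Theorem~\ref{thm:erasure}, concerns an assisting erasure
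channel with a fixed erasure probability $\lambda$, again as $\|\Upsilon\|\to0$.
Suppose that $1/2\le\lambda<1$ and that the ratio of the erasure dimension to the
platypus dimension diverges. Then the joint quantum capacity tends to
\begin{equation}
 \log_2\frac1z,\qquad\text{where } z\in(0,1)\text{ solves } z+z^{1/(1-\lambda)}=1 .
\end{equation}
The single-letter coherent information of the same pair tends to the smaller
value $1-\lambda$. The capacity is reached by a many-letter code which hides from
the environment where the erasures occurred. For $\lambda<1/2$, and any erasure
dimension, the gain from the platypus channel tends to zero. The limiting gain
therefore jumps from $0$ to $\log_2\varphi$ at $\lambda=1/2$.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} collects definitions and the published results that we
use. The channels are defined in Section~\ref{sec:channels}, and
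Section~\ref{sec:CI} gives a formula for their joint coherent information.
Section~\ref{sec:potential} treats arbitrary assisting channels and
Section~\ref{sec:erasure} treats erasure channels. We compare the results with
earlier work in Section~\ref{sec:discussion}, and list what remains open in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

All systems are finite-dimensional, and $[\psi]=\ket\psi\bra\psi$. We write $\pi$
for a maximally mixed state and $\|\cdot\|$ for the operator norm. From now on
entropies and capacities are in nats, unless a value is marked as being in bits.
For positive semidefinite operators of any trace, $S(A)=-\Tr A\ln A$ and
$D(A\|B)=\Tr A(\ln A-\ln B)$.

\subsection{Quantum capacity and its assisted versions}

A channel $\BC$ with complement $\BC^c$ has coherent information
$\Delta(\BC,\varrho)=S(\BC(\varrho))-S(\BC^c(\varrho))$. Its maximum over
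$\varrho$ is $\Qo(\BC)$, and $\QC(\BC)=\lim_n\Qo(\BC^{\ot n})/n$~\cite{Devetak}.
The potential capacities are
\begin{equation}
 \QC_p(\BC)=\sup_\KC\,[\QC(\BC\ot\KC)-\QC(\KC)],\qquad
 \Qo_p(\BC)=\sup_\KC\,[\Qo(\BC\ot\KC)-\Qo(\KC)],
\end{equation}
where $\KC$ ranges over all channels. A channel is symmetric if its isometry maps
into the symmetric subspace of output and environment. Such a channel has zero
capacity, and $\QC_{ss}(\BC)$ is the supremum of $\QC(\BC\ot\KC)$ over symmetric
$\KC$. Removing copies of $\BC$ from $\BC^{\ot n}\ot\KC^{\ot n}$ one at a time
gives the last inequality in~\cite{SSW,WY}
\begin{equation}\label{eq:chain}
 \QC(\BC)\le\QC_{ss}(\BC)\le\QC_p(\BC)\le\Qo_p(\BC).
\end{equation}

\subsection{Conditional entropy of a bit}

For $A,B\ge0$ put
\begin{equation}
 G(A,B)=S(A)+S(B)-S(A+B).
\end{equation}
If $[1]\ot A+[0]\ot B$ is a state, then $G(A,B)$ is the entropy of the bit
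conditioned on the second system. We write $g(x,y)$ for the scalar case. The
function $g$ is concave, homogeneous of degree one and increasing in each
argument. For $0<z<1$ it satisfies
\begin{equation}\label{eq:tangent}
 g(x,y)\le-x\ln(1-z)-y\ln z,\qquad\text{with equality if } z=y/(x+y).
\end{equation}
Consequently, for $0<p\le1$,
\begin{equation}\label{eq:q}
 q(p):=\max_{0\le u\le1}g(pu,1-u)=\ln\frac1z,\qquad\text{where } z+z^{1/p}=1 .
\end{equation}
In particular $q(1/2)=\ln\varphi$, and $q(p)\le g(p,1)\to0$ as $p\to0$.

Let
\begin{equation}
 \err(A,B)=\min_{0\le P\le I}\big[\Tr A(I-P)+\Tr BP\big]=\Tr A-\Tr(A-B)_+ .
\end{equation}
Frenkel's formula~\cite{Frenkel}, in the form used in~\cite{HT}, states that
\[
 D(A\|B)=\Tr(A-B)+\int_1^\infty
 \Big(\frac{\Tr(A-\gamma B)_+}{\gamma}+\frac{\Tr(B-\gamma A)_+}{\gamma^2}\Big)d\gamma
\]
when the support of $A$ lies in that of $B$. Replacing $\gamma$ by $1/\gamma$ in
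the second term turns this into
\begin{equation}\label{eq:frenkel}
 D(A\|B)=\int_0^\infty\big[\min(1,\gamma)\Tr A-\err(A,\gamma B)\big]\frac{d\gamma}{\gamma}.
\end{equation}
Now $\err(A,\gamma(A+B))$ equals $\Tr A$ for $\gamma\ge1$, and equals
$\gamma\Tr A+(1-\gamma)\err(A,\frac{\gamma}{1-\gamma}B)$ for $\gamma<1$. Hence
$-D(A\|A+B)=\int_0^\infty\err(A,tB)\,t^{-1}(1+t)^{-2}dt$. Exchanging $A$ and $B$
gives $-D(B\|A+B)=\int_0^\infty\err(A,tB)\,(1+t)^{-2}dt$. The sum of the two is
\begin{equation}\label{eq:Gint}
 G(A,B)=\int_0^\infty\err(A,\gamma B)\,\frac{d\gamma}{\gamma(1+\gamma)} .
\end{equation}

\subsection{Bures distance and recovery}

The Bures distance $\beta(A,B)$ is the minimum of $\|X-Y\|_2$ over
$XX^\dagger=A$ and $YY^\dagger=B$. Equivalently,
$\beta(A,B)^2=\Tr A+\Tr B-2\|\sqrt A\sqrt B\|_1$. It is a metric, it contracts
under channels, and $\beta(A,B)^2\le D(A\|B)$ when $\Tr A=\Tr B$.

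The theorem of Fawzi and Renner~\cite{FR} states that for every state
$\omega_{xyw}$ there is a channel $\RC\colon y\to yw$ such that
$\omega'=\RC(\omega_{xy})$ obeys
$\|\sqrt\omega\sqrt{\omega'}\|_1\ge\exp(-I(x;w|y)/2)$. It implies
\begin{equation}\label{eq:FR}
 \beta(\omega,\omega')\le\sqrt{I(x;w|y)},\qquad
 \tfrac12\|\omega-\omega'\|_1\le\sqrt{I(x;w|y)} .
\end{equation}

\section{Definition of channels}\label{sec:channels}

\subsection{The platypus channels}

Let $\mu_0,\dots,\mu_{d-1}>0$ with $\sum_j\mu_j^2=1$, and put
$\Upsilon=\sum_j\mu_j^2[j]$. The platypus channel $\OC$ of~\cite{platypus} has an
input $a$ and an output $b$ of dimension $d+1$, and an environment $c$ of
dimension $d$. Its isometry is
\begin{equation}\label{eq:H}
 H\ket0=\sum_{j=0}^{d-1}\mu_j\ket j_b\ket j_c,\qquad
 H\ket{j+1}=\ket d_b\ket j_c\quad(0\le j<d).
\end{equation}
Thus
\begin{equation}\label{eq:action}
 \OC(X)=X_{00}\Upsilon+\sum_j\Big(X_{j+1,j+1}[d]
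 +\mu_jX_{0,j+1}\ket j\bra d+\mu_jX_{j+1,0}\ket d\bra j\Big).
\end{equation}
The choice $\Upsilon=\pi$ gives $\MC_{d+1}$. The choice $d=2$ and $\mu_0^2=s$
gives $\NC_s$, so that $\NC_{1/2}=\MC_3$.

\subsection{The assisting channels}

An assisting channel has input $a'$, output $b'$ and environment $c'$. The
erasure channel $\EC_{\lambda,d'}$ hands its $d'$-dimensional input to the
environment with probability $\lambda$, and to the receiver otherwise. Both learn
which event occurred. Its quantum capacity is
$\max(0,1-2\lambda)\ln d'$~\cite{BDS}. We call the input of one use of this
channel a \emph{slot}.

The damping channel $\AC_d$ has a ground state $\ket{\varnothing}$ and $d$
excited states. It is the symmetric channel with isometry
\begin{equation}
 \ket\varnothing\mapsto\ket\varnothing\ket\varnothing,\qquad
 \ket j\mapsto\big(\ket j\ket\varnothing+\ket\varnothing\ket j\big)/\sqrt2
 \quad(0\le j<d).
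\end{equation}
Like the codes of~\cite{generic,WZM}, ours use the state
\begin{equation}
 \ket\psi_{aa'}=\sum_j\mu_j\ket{j+1}_a\ket j_{a'},
\end{equation}
which sends a copy of $\Upsilon$ to $c$ and its purification into the assisting
channel.

\subsection{Reduction to flat spectra}

\begin{lemma}\label{lem:flat}
Let $\KC$ be any channel.
\begin{enumerate}
\item[(a)] If $m$ is an integer with $\|\Upsilon\|\le1/m$, then
$\Qo(\OC^{\ot n}\ot\KC)\le\Qo(\MC_{m+1}^{\ot n}\ot\KC)$ for every $n$.
\item[(b)] If $\|\Upsilon\|\ge1/2$, then
$\Qo(\OC\ot\KC)\le(1-t)\Qo(\MC_2\ot\KC)+t\,\Qo(\MC_3\ot\KC)$ for some $t$ with
$\|\Upsilon\|^{-1}-1\le t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\Upsilon=\sum_Jw_J\pi_J$ is a convex combination, where $\pi_J$ is
maximally mixed on the basis vectors indexed by $J$. Put
\[
 K_J=\sqrt{w_J}\,\Big([0]+\sum_{j\in J}(|J|\mu_j^2)^{-1/2}[j+1]\Big),
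\]
and let $\OC_J$ be the copy of $\MC_{|J|+1}$ that acts on the range of $K_J$ and
has $\pi_J$ in place of $\Upsilon$. Since $\sum_{J\ni j}w_J/|J|=\mu_j^2$, we have
$\sum_JK_J^2=I$, and \eqref{eq:action} gives $\OC(X)=\sum_J\OC_J(K_JXK_J)$.
Coherent information is convex in the joint state of the reference and the
output. For an optimal input $\varrho$ we therefore get
\[
 \Qo(\OC\ot\KC)\le\sum_J\Tr(K_J^2\varrho_a)\,\Qo(\MC_{|J|+1}\ot\KC).
\]

In case (a), the vector $(m\mu_j^2)_j$ has entries in $[0,1]$ with sum $m$. It is
thus a convex combination of indicator vectors of $m$-element sets. This proves
(a) for $n=1$. For larger $n$, replace the copies of $\OC$ one at a time.

In case (b), let $\mu_i^2=\|\Upsilon\|$ and use
$\Upsilon=(2\mu_i^2-1)[i]+\sum_{j\ne i}2\mu_j^2\,\pi_{\{i,j\}}$. The claim
follows from $\|K_{\{i\}}^2\|=2-\|\Upsilon\|^{-1}$.
\end{proof}

\section{Joint coherent information}\label{sec:CI}

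Let $\varrho$ be an input of $\OC^{\ot n}\ot\KC$. We call the uses of $\OC$
\emph{sites}. For $M\subset\{1,\dots,n\}$ put
\[
 \Pi_M=(I-[0])^{\ot M}\ot[0]^{\ot M^c},\qquad x_M=\Tr\Pi_M\varrho,\qquad
 \varrho_M=\Pi_M\varrho\Pi_M/x_M ,
\]
omitting sets with $x_M=0$. Let a reference $r$ purify $\varrho_M$. On this
input, $H^{\ot n}$ moves the sites in $M$ intact into $c_M=(c_i)_{i\in M}$. The
state on $r\,c_M\,b'c'$ is then pure, and each $c_i$ with $i\notin M$ is in the
state $\Upsilon$, independently of these systems and of the other $c_j$.

A subscript $M$ on an entropy refers to this output. Entropies without a
subscript refer to the mixture of these outputs with weights $x_M$, in which a
classical register $\sM$ records $M$. We define the \emph{loss}
\begin{equation}
 L=S(r|b'\sM)=\sum_Mx_M\big[S(c_Mc')-S(b')\big]_M .
\end{equation}
The next lemma extends the block-diagonal reduction of~\cite{platypus} to an
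arbitrary assisting channel.

\begin{lemma}\label{lem:branch}
We have $\Delta(\OC^{\ot n}\ot\KC,\varrho)\le S(\sM|c^nc')-L$, with equality if
$\varrho=\sum_Mx_M\varrho_M$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $H^{\ot n}\Pi_M=\Pi'_MH^{\ot n}$, where
$\Pi'_M=[d]^{\ot M}\ot(I-[d])^{\ot M^c}$ acts on $b^n$. Replacing $\varrho$ by
$\sum_Mx_M\varrho_M$ therefore pinches the output and leaves the environment
unchanged. It cannot decrease $\Delta$. After this replacement,
\begin{align*}
 S(b^nb')&=S(\sM)+\sum_Mx_M\big[|M^c|S(\Upsilon)+S(b')_M\big],\\
 S(c^nc')&=I(\sM;c^nc')+\sum_Mx_M\big[|M^c|S(\Upsilon)+S(c_Mc')_M\big].
\end{align*}
Subtracting proves the claim.
\end{proof}

\section{Potential quantum capacity}\label{sec:potential}

\begin{theorem}\label{thm:potential}
Let $\OC$ be a platypus channel.
\begin{enumerate}
\item[(a)] $\QC_p(\OC)\ge\QC_{ss}(\OC)\ge\ln\varphi$.
\item[(b)] If $m\ge2$ is an integer with $\|\Upsilon\|\le1/m$, then
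\begin{equation}
 \QC_p(\OC)\le\Qo_p(\OC)\le\ln\varphi+\frac13\exp\Big(-\frac{m^2-1}{4\ln m}\Big).
\end{equation}
\item[(c)] If $\|\Upsilon\|\ge1/2$, then
$\QC_p(\OC)\le\Qo_p(\OC)\le\big[1-\frac15(\|\Upsilon\|^{-1}-1)\big]\ln2$.
\end{enumerate}
In particular, $\QC_{ss}(\OC)$ and $\QC_p(\OC)$ tend to $\ln\varphi$ as
$\|\Upsilon\|\to0$, and $\QC_p(\OC)<\ln2$ whenever $\Upsilon$ is mixed.
\end{theorem}

The constant has a simple explanation. A sender who replaces $\Upsilon$ stays
unnoticed only if the purification of her replacement is kept from the
environment. If the assisting channel did this more than half of the time, it
could carry an amount of order $\ln d$ of additional coherent information on its
own. So she is noticed about half of the time, and the rate is
$\max_ug(u/2,1-u)=\ln\varphi$.

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Every platypus channel satisfies $\Qo(\OC\ot\AC_d)\ge\ln\varphi$. Moreover,
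$\Qo(\MC_{d+1}\ot\AC_d)\ge\ln(1/z)$, where $z\in(0,1)$ solves
\begin{equation}\label{eq:lowerroot}
 z^2=(1-z)\big(1-z^{d^2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Use the input $u[\psi]+(1-u)[0]\ot\big((1-t)[\varnothing]+t\pi\big)$, where $\pi$
is maximally mixed on the excited states. The loss vanishes: the first branch is
pure, and in the second $S(b')=S(c')$. Put $x=u/2$, $y_1=(1-u)(1-t/2)$ and
$y_2=(1-u)t/2$. Viewing $\psi$ as a state on $cc'$, Lemma~\ref{lem:branch} gives
\[
 \Delta=G\big(x\,\Upsilon\ot[\varnothing]+x[\psi],\;
 y_1\Upsilon\ot[\varnothing]+y_2\Upsilon\ot\pi\big).
\]
At $t=0$ this is $g(u/2,1-u)$, whose maximum is $\ln\varphi$ by \eqref{eq:q}.

If $\Upsilon=\pi$, then $\Delta=g(x,y_1)+g(x,y_2/d^2)$, and all nonnegative values
with $2x+y_1+y_2=1$ and $y_2\le y_1$ are available. Choose
$y_1=x/(z^{-1}-1)$ and $y_2=xd^2/(z^{-d^2}-1)$. Then $y_2\le y_1$, because
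$v/(z^{-v}-1)$ decreases in $v$. The equality case of \eqref{eq:tangent} gives
\[
 \Delta=-x\ln\big[(1-z)(1-z^{d^2})\big]-(y_1+y_2)\ln z=-\ln z .\qedhere
\]
\end{proof}

\subsection{A likelihood ratio}

For the upper bound we must compare a state $\rho$ on $cc'$ with $\pi\ot\sigma$,
where $\sigma$ is arbitrary and the dimension of $c'$ is unbounded. We use one
family of tests that does not depend on $\sigma$. The next lemma is a case of the
layer cake representations of~\cite{CL,LHC}. We derive it from
\eqref{eq:frenkel}.

\begin{lemma}\label{lem:ratio}
Let $\rho>0$ act on $cc'$, where $c$ has dimension $d$, and let
$T=\pi\ot\Tr_c\rho$. For $x>0$ let $P_x$ project onto the positive part of
$\rho-xT$. There is a measure $\nu$ on $(0,d^2]$, of mass $\Tr\rho$, such that
\begin{equation}\label{eq:nu}
 \Tr\rho(I-P_x)=\nu((0,x])\ \text{ for almost all }x,\qquad
 D(\rho\|T)=\int\ln x\,d\nu(x).
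\end{equation}
Moreover, every $\sigma\ge0$ on $c'$ satisfies
\begin{equation}\label{eq:budget}
 \int_0^\infty\Tr\big[(\pi\ot\sigma)P_x\big]\,dx\le\Tr\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Put $v(x)=\Tr\rho(I-P_x)$, $t(x)=\Tr TP_x$ and $f(x)=\err(\rho,xT)$. Then
\[
 f(x)=v(x)+xt(x)=\min_y\,[v(y)+xt(y)].
\]
Comparing optimality at two points shows that $t$ is nonincreasing and $v$ is
nondecreasing. Also $f$ is concave, with $f'=t$ almost everywhere. Since
$0<\rho\le d^2T$, we have $v(x)=0$ for small $x$ and $v(x)=\Tr\rho$ for
$x\ge d^2$. Let $\nu$ be the Stieltjes measure of $v$. From
$(f(x)/x)'=-v(x)/x^2$ we obtain
\[
 f(\gamma)=\gamma\int_\gamma^\infty\frac{v(x)}{x^2}\,dx=\int\min(1,\gamma/x)\,d\nu(x).
\]
Insert this in \eqref{eq:frenkel} and use
$\int_0^\infty[\min(1,\gamma)-\min(1,\gamma/x)]\,d\gamma/\gamma=\ln x$. This proves
\eqref{eq:nu}.

Let $B=\pi\ot\sigma$ and $\tau=\Tr_c\rho$, and let $\epsilon>0$ be small. The
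test $P_\gamma$ gives
$\err(\rho,\gamma(T-\epsilon B))\le f(\gamma)-\epsilon\gamma\Tr BP_\gamma$. By
\eqref{eq:frenkel},
\begin{align*}
 \epsilon\int_0^\infty\Tr BP_\gamma\,d\gamma
 &\le D(\rho\|T-\epsilon B)-D(\rho\|T)\\
 &=\Tr\tau\big[\ln\tau-\ln(\tau-\epsilon\sigma)\big]
 =\epsilon\Tr\sigma+O(\epsilon^2).
\end{align*}
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives \eqref{eq:budget}.
\end{proof}

\subsection{Upper bound on $\Qo_p(\MC_{d+1})$}

\begin{proposition}\label{prop:upper}
Let $d\ge2$ and $1/2<z<1$. Put $\kappa=z/(1-z)$, $\theta=\ln\kappa/\ln d$ and
$\alpha=\theta/\kappa$. If
\begin{equation}\label{eq:upperroot}
 \theta\le z\qquad\text{and}\qquad z^2\le(1-z)\big(1-ze^{-\alpha(d^2-1)}\big),
\end{equation}
then $\Qo_p(\MC_{d+1})\le\ln(1/z)$.
\end{proposition}

\begin{proof}
Fix a channel $\KC$ and an input of $\MC_{d+1}\ot\KC$, and write $R=\ln(1/z)$.
The proof has three steps. The first removes $\KC$ from the problem, the second
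reduces it to a scalar inequality, and the third proves that inequality.

\emph{Step 1.} Apply Lemma~\ref{lem:branch} with $n=1$, and put $u=x_{\{1\}}$. In
both branches $-S(r|b')_M\le\Qo(\KC)$, by convexity in the state on $ra'$. In the
branch $M=\{1\}$ we also have
\[
 -S(r|b')_M+S(c|c')_M=S(b')_M-S(c')_M\le\Qo(\KC).
\]
Average the two bounds for this branch with weights $1-\theta$ and $\theta$. The
result is $-L\le\Qo(\KC)-\theta uS(c|c')_{\{1\}}$.

Let $\rho$ and $\pi\ot\sigma$ be the unnormalized states of $cc'$ in the branches
$\{1\}$ and $\emptyset$. Thus $\Tr\rho=u$ and $\Tr\sigma=1-u$. With
$T=\pi\ot\Tr_c\rho$ we have $uS(c|c')_{\{1\}}=\Tr\rho\,\ln d-D(\rho\|T)$. It
therefore suffices to prove, for all $\rho,\sigma\ge0$, that
\begin{equation}\label{eq:goal}
 G(\rho,\pi\ot\sigma)+\theta\big[D(\rho\|T)-\Tr\rho\,\ln d\big]
 \le R\,(\Tr\rho+\Tr\sigma).
\end{equation}
Both sides are continuous in $\rho$, so we may assume $\rho>0$.

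\emph{Step 2.} Put $w(x)=R+\alpha(x-1)$ and $\gamma(x)=e^{w(x)}-1$. Since
$\alpha\le1-z<R$, we have $\gamma(0)>0$. We bound the integrand of
\eqref{eq:Gint} using the test $I$ for $\gamma<\gamma(0)$, and the test $P_x$ of
Lemma~\ref{lem:ratio} for $\gamma=\gamma(x)$. Since
$d\gamma/(1+\gamma)=\alpha\,dx$, this gives
\begin{align*}
 G(\rho,\pi\ot\sigma)
 &\le w(0)\Tr\sigma+\alpha\int_0^\infty\Tr\big[(\pi\ot\sigma)P_x\big]dx
   +\int d\nu(x)\int_{\gamma(x)}^\infty\frac{d\gamma}{\gamma(1+\gamma)}\\
 &\le R\Tr\sigma-\int\ln\big(1-e^{-w(x)}\big)\,d\nu(x),
\end{align*}
where we used \eqref{eq:budget} and $w(0)+\alpha=R$. By \eqref{eq:nu}, inequality
\eqref{eq:goal} follows once we show that
\[
 h(x):=-\ln\big(1-e^{-w(x)}\big)+\theta\ln\frac xd\le R\qquad\text{for }0<x\le d^2 .
\]

\emph{Step 3.} The derivative $h'(x)$ has the sign of $\theta\gamma(x)-\alpha x$.
This function is strictly convex. It vanishes at $x=1$, where its slope is
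$\alpha(\theta/z-1)\le0$. It is therefore positive on $(0,1)$, and on $(1,\infty)$
it can only change sign from negative to positive. Hence
$h\le\max(h(1),h(d^2))$ on $(0,d^2]$. Finally $h(1)=-\ln(1-z)-\ln\kappa=R$, and
$h(d^2)\le R$ is the second condition in \eqref{eq:upperroot}.
\end{proof}

Table~\ref{tab:values} lists some values. The lower bounds come from
\eqref{eq:lowerroot}. Each upper bound can be checked by substituting the stated
$z$ in \eqref{eq:upperroot}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
channel & lower bound on $\QC_{ss}$ & upper bound on $\QC_p$ & $z$ in \eqref{eq:upperroot}\\ \hline
$\MC_3=\NC_{1/2}$ & $0.748$ & $0.796$ & $0.576$\\
$\MC_4$ & $0.699$ & $0.729$ & $0.6035$\\
$\MC_5$ & $0.6944$ & $0.7052$ & $0.6134$\\
$\MC_{11}$ & $0.6942419$ & $0.6942429$ & $0.6180336$
\end{tabular}
\caption{Bounds in bits, rounded outwards. For comparison,
$\log_2\varphi=0.69424191\ldots$}
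\label{tab:values}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Part (a) follows from Proposition~\ref{prop:lower} and \eqref{eq:chain}.

For (b), Lemma~\ref{lem:flat}(a) lets us assume that $\OC=\MC_{m+1}$. The cases
$m=2,3$ follow from Table~\ref{tab:values}. For $m\ge4$ put
$\epsilon=\exp(-(m^2-1)/(4\ln m))<0.07$ and $z=(1-\epsilon/4)/\varphi$. Then
$3/2\le\kappa\le\varphi$. Hence $\theta\le\ln\varphi/\ln4<z$ and
$\alpha\ln m=(\ln\kappa)/\kappa\ge1/4$. The second condition in
\eqref{eq:upperroot} holds because
\[
 1-z-z^2\ge\epsilon/4\ge z(1-z)e^{-\alpha(m^2-1)} .
\]
Proposition~\ref{prop:upper} now gives
$\Qo_p(\OC)\le\ln\varphi-\ln(1-\epsilon/4)\le\ln\varphi+\epsilon/3$.

For (c), Step 1 above with $\theta=0$ gives $\Qo_p(\MC_2)\le\ln2$, and
Table~\ref{tab:values} gives $\Qo_p(\MC_3)\le\frac45\ln2$. Now apply
Lemma~\ref{lem:flat}(b).
\end{proof}

\section{Quantum capacity with an erasure channel}\label{sec:erasure}

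\begin{theorem}\label{thm:erasure}
Fix $\lambda\in[0,1)$. Consider any sequence of pairs $(\OC,\EC_{\lambda,d'})$
along which $\|\Upsilon\|\to0$, and let $d$ be the dimension of the environment
of $\OC$.
\begin{enumerate}
\item[(a)] If $\lambda\ge1/2$, then
$\limsup\QC(\OC\ot\EC_{\lambda,d'})\le q(1-\lambda)$. If in addition
$d'/d\to\infty$, then
\begin{equation}
 \QC(\OC\ot\EC_{\lambda,d'})\to q(1-\lambda).
\end{equation}
\item[(b)] If $\lambda\ge1/2$ and $d'\ge d$, then
$\Qo(\OC\ot\EC_{\lambda,d'})\to(1-\lambda)\ln2$.
\item[(c)] If $\lambda<1/2$, then
$\QC(\OC\ot\EC_{\lambda,d'})-\QC(\EC_{\lambda,d'})\to0$.
\end{enumerate}
\end{theorem}

We prove the lower bounds in Section~\ref{sec:code}. Except for part (a) at
$\lambda=1/2$, the upper bounds do not follow from Theorem~\ref{thm:potential}.
We deduce all three from one many-letter estimate, Proposition~\ref{prop:detect}.

\subsection{Lower bounds}\label{sec:code}

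For (b), use the input $\frac12[\psi]+\frac12[0]\ot[0]$. Both branches are pure,
so $L=0$. When the slot reaches the receiver, the environment learns nothing
about the branch. Lemma~\ref{lem:branch} gives $\Delta\ge(1-\lambda)\ln2$, which
is the Smith--Yard rate~\cite{SY}. The lower bound in (c) is immediate.

The weakness of this code is that every slot belongs to a known site. An
environment that receives the slot learns the branch of that site, even if the
input there was $\ket0$. For (a) we remove this information by attaching an
address to each purification and symmetrizing over the slots.

Fix $m\le n$ and suppose that $d'\ge nd$. A slot can then hold an address in
$\{1,\dots,n\}$ and a $d$-dimensional payload. For a set $T$ of sites and a set
$V$ of slots with $|T|=|V|$, put
\[
 \ket{\Psi_{T,V}}=\frac1{\sqrt{|T|!}}\sum_{f\colon V\to T\text{ bijective}}\;
 \bigotimes_{j\in V}\ket{f(j)}_{\mathrm{address}\,j}\ot
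 \ket\psi_{a_{f(j)},\,\mathrm{payload}\,j}.
\]
Let $V_0=\{1,\dots,m\}$. The sender chooses $M$ uniformly among the $m$-element
sets and inputs $\Psi_{M,V_0}$. She puts $\ket0$ at the other sites and a fixed
pure state in the other $n-m$ slots. Every branch is pure, so $L=0$.

Suppose that the environment receives the slots $V\subset V_0$. We have
\[
 \ket{\Psi_{M,V_0}}=\binom m{|V|}^{-1/2}\sum_{T\subset M,\ |T|=|V|}
 \ket{\Psi_{T,V}}\ot\ket{\Psi_{M\setminus T,\,V_0\setminus V}} .
\]
The addresses held by the receiver determine $M\setminus T$, so tracing out his
slots removes all cross terms. The environment is left with the uniform mixture,
over these $T\subset M$, of the states $[\Psi_{T,V}]\ot\Upsilon^{\ot T^c}$. These
states are mutually orthogonal and do not depend on $M$. Thus the environment
learns $T$ and nothing else about $M$. By Lemma~\ref{lem:branch},
\begin{equation}\label{eq:coderate}
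 \QC(\OC\ot\EC_{\lambda,d'})\ge\frac1n\,\Ex\ln\binom{n-N}{m-N},
 \qquad N\sim\mathrm{Binomial}(m,\lambda).
\end{equation}
If $n\to\infty$ and $m/n\to u$, the right side tends to $g((1-\lambda)u,1-u)$, by
Stirling's formula and the law of large numbers. When $d'/d\to\infty$, every
fixed $n$ is eventually allowed. Optimizing over $u$ proves the lower bound in
(a).

\subsection{Smoothing and monogamy}

The first lemma is the smoothing lemma of Datta and Renner~\cite{DR}, with the
geometric mean introduced by Regula, Lami and Datta~\cite{RLD}.

\begin{lemma}\label{lem:smooth}
For $\rho,A\ge0$ there is an operator $\xi$ with $0\le\xi\le A$,
$\Tr\xi\le\Tr\rho$ and $\beta(\rho,\xi)^2\le\Tr\rho-\err(\rho,A)$.
\end{lemma}

\begin{proof}
Let $C=A+(\rho-A)_+$, so that $C\ge\rho$ and $C\ge A$, and work on the support of
$C$. The operator $X=C^{-1/2}(C^{1/2}AC^{1/2})^{1/2}C^{-1/2}$ satisfies $XCX=A$
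and $0\le X\le I$. Put $\xi=X\rho X\le A$. Then
\[
 \beta(\rho,\xi)^2\le\Tr\rho(I-X)^2\le\Tr C(I-X)^2\le\Tr C(I-X^2)=\Tr(\rho-A)_+ .
 \qedhere
\]
\end{proof}

For a state on systems $e$ and $y$, let $F(e|y)$ be the largest value of
$\bra\Phi\omega\ket\Phi$ over the states $\omega$ obtained by applying a channel
$y\to\hat e$. Here $\hat e$ is a copy of $e$ and $\Phi$ is maximally entangled.
Constraints on recovery from random subsets of carriers are the subject
of~\cite{ALBSK,CAS}, and we claim no novelty for the next lemma. Its proof
follows Friedgut's spectral proof of the biased Erd\H{o}s--Ko--Rado
theorem~\cite{Friedgut}.

\begin{lemma}\label{lem:monogamy}
Consider any state on $e,y_1,\dots,y_N$, where $e$ has dimension $k$. Let the
random set $V$ contain each $j$ independently with probability $p_j\le p$, where
$p\le1/2$. Then $\Ex\,F(e|y_V)\le p+k^{-1/2}$.
\end{lemma}

\begin{proof}
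Discard the systems with $p_j=0$, and let $\ket\phi$ purify the state. Write
$F(e|y_V)=\bra\phi E_V\ket\phi$, where $0\le E_V\le I$ is the image of $[\Phi]$
under the adjoint of an optimal channel. If $V$ and $V'$ are disjoint, the two
channels act on different systems. Dilating both gives
$\|E_VE_{V'}\|\le\|[\Phi]_{e\hat e}[\Phi]_{e\hat e'}\|=1/k$.

Let $v_V=E_V\ket\phi$ and $\bar F=\Ex\,F(e|y_V)$. Expand
$v_V=\sum_T\chi_T(V)\hat v_T$ in the orthonormal functions
\[
 \chi_T(V)=\prod_{j\in T}\frac{1_{j\in V}-p_j}{\sqrt{p_j(1-p_j)}} .
\]
Then $\|\hat v_\emptyset\|\ge\bar F$ and
$\sum_T\|\hat v_T\|^2=\Ex\|v_V\|^2\le\bar F$. Couple $V$ with a disjoint copy $V'$
by placing each $j$, independently, in $V$, in $V'$ or in neither, with
probabilities $p_j$, $p_j$ and $1-2p_j$. We obtain
\[
 \frac1k\ge\Ex\langle v_V,v_{V'}\rangle
 =\sum_T\|\hat v_T\|^2\prod_{j\in T}\frac{-p_j}{1-p_j}
 \ge\|\hat v_\emptyset\|^2-\frac p{1-p}\sum_{T\ne\emptyset}\|\hat v_T\|^2
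 \ge\frac{\bar F^2-p\bar F}{1-p}.
\]
Thus $\bar F(\bar F-p)\le1/k$, which implies the claim.
\end{proof}

\subsection{What the environment learns}

\begin{proposition}\label{prop:detect}
Let $k\ge2$, $d=k^k$, $0<p\le1/2$ and $0\le p'\le p$. Let $\KC$ act on finitely
many slots of any dimension, possibly none. It gives each slot independently to
the receiver with probability $p'$, and to the environment otherwise, and both
learn the assignment. For any input of $\MC_{d+1}^{\ot n}\ot\KC$ put
$\Lambda=I(c^n;r|b'\sM)$. Then
\begin{equation}\label{eq:detect}
 \frac1nS(\sM|c^nc')\le q(p)+g(\delta,1)+\frac1k,\qquad
 \delta=\frac1{\sqrt k}+\frac{4\sqrt{1+\ln k}+\sqrt{\Lambda/n}}{\sqrt{pk}} .
\end{equation}
\end{proposition}

For fixed $p$ and bounded $\Lambda/n$, the right side tends to $q(p)$ as
$k\to\infty$. The convergence is uniform in $n$ and in the dimensions of the
slots.

\begin{proof}
There are four steps. The first reduces the claim to a bound on how often a site
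in $M$ goes unnoticed. The second cuts the sites into small pieces. The third
shows that a piece of an unnoticed site can be recovered from a random subset of
the other systems, without the reference. The fourth applies
Lemma~\ref{lem:monogamy}.

\emph{Step 1.} For each site $i$, let $\rho_i$ and $\pi_{c_i}\ot\sigma_i$ be the
unnormalized states of $c^nc'$ on the events $i\in\sM$ and $i\notin\sM$. Put
\[
 u_i=\Tr\rho_i,\qquad w_i=\err(\rho_i,\,k\,\pi\ot\sigma_i),
\]
and let $\bar u$ and $\bar w$ be their averages over $i$. The quantity
$\err(\rho_i,\gamma\pi\ot\sigma_i)$ is at most $\min(w_i,\gamma(1-u_i))$ for
$\gamma\le k$, and it is always at most $1$. By \eqref{eq:Gint} and its scalar
case, $G(\rho_i,\pi\ot\sigma_i)\le g(w_i,1-u_i)+1/k$. Subadditivity of conditional
entropy and concavity of $g$ give
\[
 \frac1nS(\sM|c^nc')\le\frac1n\sum_iG(\rho_i,\pi\ot\sigma_i)\le g(\bar w,1-\bar u)+\frac1k .
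\]
Since $g$ is subadditive in its first argument, it remains to prove that
\begin{equation}\label{eq:wbar}
 \bar w\le p\bar u+\delta .
\end{equation}

\emph{Step 2.} Lemma~\ref{lem:smooth} provides $\xi_i\le k\,\pi\ot\sigma_i$ with
$\beta(\rho_i,\xi_i)^2\le u_i-w_i$ and $y_i:=\Tr\xi_i\le1$. If $y_i>0$, put
$\hat\sigma_i=\sigma_i/\Tr\sigma_i$. Operator monotonicity of the logarithm gives
\begin{equation}\label{eq:xi}
 D(\xi_i\|\pi\ot\Tr_{c_i}\xi_i)\le D(\xi_i\|\pi\ot y_i\hat\sigma_i)
 \le y_i\ln(k/y_i)\le1+\ln k .
\end{equation}
If $y_i=0$, the left side is zero.

Write each $c_i$ as a tensor product of $k$ \emph{pieces} of dimension $k$. Give
each of the $nk$ pieces $e$ an independent uniform label $t_e\in[0,1]$. Let $W_e$
and $U_e$ be the sets of all pieces, from all sites, with labels smaller and
larger than $t_e$, respectively. Put $Y_e=c'U_e$. For a piece $e$ of site $i$
define the nonnegative quantities
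\[
 A_e=D\big((\xi_i)_{eY_e}\,\big\|\,\pi_e\ot(\xi_i)_{Y_e}\big),\qquad
 B_e=I(e;\sM|Y_e),\qquad C_e=I(e;r|b'W_e\sM).
\]
For every choice of distinct labels,
\begin{equation}\label{eq:sums}
 \sum_eA_e\le n(1+\ln k),\qquad\sum_eB_e=I(c^n;\sM|c')\le n\ln2,\qquad
 \sum_eC_e=\Lambda .
\end{equation}
The two equalities are chain rules. For the first bound, strong subadditivity
shows that $A_e$ can only increase if all sites other than $i$ are added to
$Y_e$. After this change, the chain rule shows that the sum over the pieces of
site $i$ is the left side of \eqref{eq:xi}.

\emph{Step 3.} Fix the labels and a piece $e$ of site $i$. Let $V$ denote the set
of slots given to the receiver, and put $x_{M,V}=x_M\Pr(V)$. We claim that
\begin{equation}\label{eq:piece}
 w_i\le\sum_{M\ni i}\sum_Vx_{M,V}\,F(e|a'_VW_e)_M+2\sqrt{A_e}+2\sqrt{B_e}+\sqrt{C_e}.
\end{equation}
We may assume $u_i>0$. Let $\omega$ be the unnormalized state of $eY_e\sM$ on the
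event $i\in\sM$. Since this event is determined by $\sM$, we have
$u_iI(e;\sM|Y_e)_{\omega/u_i}\le B_e$. By \eqref{eq:FR} there is a channel
$\RC\colon Y_e\to Y_e\sM$ with $\beta(\omega,\RC((\rho_i)_{eY_e}))\le\sqrt{B_e}$.
The triangle inequality and contractivity give
\[
 \beta\big(\omega,\pi_e\ot\RC((\xi_i)_{Y_e})\big)\le\sqrt{B_e}+\sqrt{u_i-w_i}+\sqrt{A_e}.
\]
Let $\beta_0=\min_{\zeta\ge0}\beta(\omega,\pi_e\ot\zeta)$. Both $\beta_0$ and
$\sqrt{u_i-w_i}$ are at most $1$, so
\begin{equation}\label{eq:beta0}
 \beta_0^2\le u_i-w_i+2\sqrt{A_e}+2\sqrt{B_e}.
\end{equation}

The operator $\omega$ is block diagonal in $(M,V)$, so $\zeta$ may be taken block
diagonal too. Let $f_{M,V}$ be the largest squared fidelity between the normalized
$(M,V)$ block and a state of the form $\pi_e\ot\zeta$. Optimizing the trace of
each block of $\zeta$ gives
\begin{equation}\label{eq:blocks}
 \beta_0^2=u_i-\sum_{M\ni i}\sum_Vx_{M,V}f_{M,V}.
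\end{equation}
Given $M$, the state of $r$, $c_M$ and the slots is pure. Each of these systems,
other than $e$, belongs either to $a'_{V^c}U_e$ or to $r\,a'_VW_e$. Uhlmann's
theorem therefore gives $f_{M,V}\le F(e|r\,a'_VW_e)_M$. A second use of
\eqref{eq:FR}, now to recover $r$ from $a'_VW_e$, gives
\[
 f_{M,V}\le F(e|a'_VW_e)_M+\sqrt{I(e;r|a'_VW_e)_M}.
\]
By the Cauchy--Schwarz inequality, the square roots contribute at most
$\sqrt{C_e}$ to the sum in \eqref{eq:blocks}. Together with \eqref{eq:beta0} this
proves \eqref{eq:piece}.

\emph{Step 4.} Take the expectation of \eqref{eq:piece} over the labels,
conditioned on $t_e\le p$. Given $t_e$, the collection $a'_VW_e$ contains each
slot with probability $p'$ and each other piece with probability $t_e$, all
independently. By Lemma~\ref{lem:monogamy}, applied for each $M$, the double sum
has conditional expectation at most $u_i(p+k^{-1/2})$.

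Now average over the $nk$ pieces. For any nonnegative random variables $X_e$,
\[
 \frac1{nk}\sum_e\Ex\big[\sqrt{X_e}\,\big|\,t_e\le p\big]
 \le\Big(\frac1{nkp}\,\Ex\sum_eX_e\Big)^{1/2}.
\]
Applying this to the three sums in \eqref{eq:sums} gives \eqref{eq:wbar}.
\end{proof}

\subsection{Upper bounds}

We now finish the proof of Theorem~\ref{thm:erasure}. Let $k$ be the largest
integer with $k^k\le1/\|\Upsilon\|$, so that $k\to\infty$. By
Lemma~\ref{lem:flat}(a) we may replace $\OC$ by $\MC_{k^k+1}$. In each part we
take an input that maximizes the coherent information $\Delta$ of $n$ copies of
the pair. Recall from Lemma~\ref{lem:branch} that $\Delta\le S(\sM|c^nc')-L$, and
note that $S(\sM|c^nc')\le n\ln2$.

\begin{proof}[Proof of (a)]
For $\lambda\ge1/2$, the state on $rb'$ can be obtained from that on $rc'$ by
further erasures. Hence $S(r|c')_M\le S(r|b')_M$. Since $r\,c_M\,b'c'$ is pure
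given $M$,
\[
 \Lambda=S(r|b'\sM)+S(r|c'\sM)\le2L .
\]
In particular $L\ge0$. Since $\Delta\ge0$, we also have $L\le n\ln2$. Thus
$\Lambda/n\le2\ln2$. Proposition~\ref{prop:detect} with $p=p'=1-\lambda$ gives
$\Delta/n\le q(1-\lambda)+o(1)$, uniformly in $n$ and $d'$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $n=1$. Since $\lambda\ge1-\lambda$,
\[
 L=\lambda S(r|\sM)+(1-\lambda)S(r|a'\sM)
 \ge(1-\lambda)\big[S(r|\sM)+S(r|a'\sM)\big]=(1-\lambda)I(c;r|\sM).
\]
As before $L\le\ln2$, so $I(c;r|\sM)\le\ln2/(1-\lambda)$. Apply
Proposition~\ref{prop:detect} to the same input with $p'=0$, for which
$\Lambda=I(c;r|\sM)$. It gives $\limsup S(\sM|ca')\le q(p)$ for every
$p\in(0,1/2]$. Hence $S(\sM|ca')\to0$, and
\[
 \Delta\le(1-\lambda)S(\sM|c)+\lambda S(\sM|ca')\le(1-\lambda)\ln2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
We average entropies over subsets, as in entropic proofs of the Singleton
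bound~\cite{GHW}. Fix $M$. Let $V$ contain each of the $n$ slots independently
with probability $t$, and put
\[
 s(t)=\Ex\,S(a'_V)_M,\qquad\tilde s(t)=\Ex\,S(c_Ma'_V)_M .
\]
Both functions are concave, because each second derivative is minus a sum of
averaged conditional mutual informations. Weak monotonicity,
$S(c_M|a'_V)+S(c_M|a'_{V^c})\ge0$, gives $\tilde s(1/2)\ge s(1/2)$. Since
$s(0)=0$ and $\lambda<1/2$,
\begin{align*}
 \big[S(b')-S(c_Mc')\big]_M&=s(1-\lambda)-\tilde s(\lambda)\\
 &\le2(1-\lambda)s(1/2)-(1-2\lambda)S(c_M)_M-2\lambda s(1/2)\\
 &\le(1-2\lambda)\big[n\ln d'-S(c_M)_M\big].
\end{align*}
With $\Sigma=\sum_Mx_MS(c_M)_M$ we obtain
\[
 0\le\Delta-n\QC(\EC_{\lambda,d'})\le S(\sM|c^n)-(1-2\lambda)\Sigma .
\]
Thus $\Sigma\le n\ln2/(1-2\lambda)$. Now regard the slots as part of the
reference, and apply Proposition~\ref{prop:detect} with no slots. Then
$\Lambda=2\Sigma$, so $S(\sM|c^n)/n\le q(p)+o(1)$ for every $p\in(0,1/2]$,
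uniformly in $n$ and $d'$. Letting $p\to0$ completes the proof.
\end{proof}

\section{Discussion of the assisted capacities of the platypus channels}
\label{sec:discussion}

For $\MC=\MC_{d+1}$ and $\EC=\EC_{1/2,d'}$, with $d\to\infty$ and
$d'/d\to\infty$, the picture in bits is
\begin{gather*}
 \QC(\MC)\to0,\qquad\Qo(\MC\ot\EC)\to\tfrac12,\qquad\PC(\MC)=1,\\
 \QC(\MC\ot\EC),\quad\QC_{ss}(\MC),\quad\QC_p(\MC)\ \to\ \log_2\varphi .
\end{gather*}
The statements about $\QC(\MC)$ and the private capacity $\PC(\MC)$ are
from~\cite{platypus}. The others are Theorems~\ref{thm:potential}
and~\ref{thm:erasure}. They compare with earlier work as follows.

\begin{itemize}
\item \emph{Lower bounds.} Smith and Yard~\cite{SY} convert half of the private
information of any channel into coherent information. Superadditivity of the
platypus channels was found in~\cite{generic}, and Wu, Zhao and Ma~\cite{WZM}
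extended it to general $\Upsilon$ and to multilevel damping channels, with gains
of up to one half. Proposition~\ref{prop:lower} uses the same kind of damping
channel. It gains more because the branch $\ket0$ is mostly paired with the ground
state, whereas~\cite{WZM} pairs it with the maximally mixed state. Further
lower bounds for related channels appear in~\cite{WW,WZ}.

\item \emph{Upper bounds.} The bound of~\cite{WY} lifts a channel to a Hadamard
channel, whose private and quantum capacities coincide. It therefore cannot go
below $\PC$. Theorem~\ref{thm:potential} does so for every platypus channel with
mixed $\Upsilon$. We know of no earlier upper bound below one bit on the
potential quantum capacity of any of these channels.

\item \emph{Symmetric side channels.} Iyer et al.~\cite{IGAMS} show that, for
channels of full Kraus rank, a positive $\QC_{ss}$ is not attained in any finite
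dimension. For $\MC_{d+1}$ we do not know whether it is attained. However, one use
of the $(d+1)$-dimensional channel $\AC_d$ comes within
$\exp(-\Omega(d^2/\log d))$ of every assisting channel, symmetric or not.

\item \emph{Regularization.} Theorem~\ref{thm:erasure} evaluates, in a limit, a
quantum capacity that is not given by the single-letter coherent information. For
$0<p<1$ we have $q(p)\ge g(p/2,1/2)>p\ln2$. Moreover
$q(p)\ge\frac p2\ln\frac1p$, so the ratio of the limits in parts (a) and (b) is
unbounded as $\lambda\to1$. The converse averages a chain rule over a random
order, a device familiar from de Finetti arguments such as~\cite{BH}. Here it
makes the reference dispensable, so that a monogamy bound for fidelities can be
applied to codes of any length.

\item \emph{Small dimensions.} If $\|\Upsilon\|<\varphi^{-2}\approx0.382$, the
bound $\QC(\OC)\le\ln(1+\sqrt{\|\Upsilon\|})$ of~\cite{platypus,WZM} lies below
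$\ln\varphi$. Proposition~\ref{prop:lower} then gives
$\QC(\OC\ot\AC_d)>\QC(\OC)+\QC(\AC_d)$ without the spin alignment conjecture. This
includes $\MC_4$, while the unconditional examples in~\cite{generic,WZM} begin
with $\MC_5$.
\end{itemize}

\section{Concluding remarks}\label{sec:conclusion}

When $\|\Upsilon\|$ is small, the capacities found here reduce to a classical
question. The sender marks a set of sites, the environment notices each mark with
some probability, and the rate is the entropy of the set that remains. For an
arbitrary assisting channel this probability cannot profitably be pushed below one
half. For an erasure channel with $\lambda\ge1/2$ it cannot profitably be pushed
below $\lambda$.

Two questions remain open. First, we have not determined $\QC_{ss}$ or $\QC_p$
exactly in any fixed dimension $d\ge2$, and we do not know whether they are equal
there. Second, the code of Section~\ref{sec:code} needs room in each slot for an
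address. For $d'=d$, the case considered in~\cite{generic}, and $\lambda\ge1/2$,
our results only place the limit points of the capacity between $(1-\lambda)\ln2$
and $q(1-\lambda)$. It would be interesting to know how the capacity depends on a
bounded ratio $d'/d$.

\begin{thebibliography}{99}
\small

\bibitem{platypus} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith and J.~A.~Smolin,
The platypus of the quantum channel zoo, \emph{IEEE Trans.\ Inf.\ Theory}
\textbf{69}, 3825 (2023), arXiv:2202.08380.

\bibitem{generic} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith and J.~A.~Smolin,
Generic nonadditivity of quantum capacity in simple channels,
\emph{Phys.\ Rev.\ Lett.} \textbf{130}, 200801 (2023), arXiv:2202.08377.

\bibitem{SY} G.~Smith and J.~Yard, Quantum communication with zero-capacity
channels, \emph{Science} \textbf{321}, 1812 (2008).

\bibitem{SSW} G.~Smith, J.~A.~Smolin and A.~Winter, The quantum capacity with
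symmetric side channels, \emph{IEEE Trans.\ Inf.\ Theory} \textbf{54}, 4208 (2008).

\bibitem{WY} A.~Winter and D.~Yang, Potential capacities of quantum channels,
\emph{IEEE Trans.\ Inf.\ Theory} \textbf{62}, 1415 (2016), arXiv:1505.00907.

\bibitem{WD} X.~Wang and R.~Duan, Separation between quantum Lov\'asz number and
entanglement-assisted zero-error classical capacity,
\emph{IEEE Trans.\ Inf.\ Theory} \textbf{64}, 1454 (2018).

\bibitem{Siddhu} V.~Siddhu, Entropic singularities give rise to quantum
transmission, \emph{Nat.\ Commun.} \textbf{12}, 5750 (2021).

\bibitem{WZM} Z.~Wu, Q.~Zhao and Z.~Ma, Superadditivity of quantum capacity in
simple channels, \emph{Phys.\ Rev.\ A} \textbf{112}, 032615 (2025),
arXiv:2505.24661.

\bibitem{WW} P.~Wu and Y.~Wang, Quantum capacity amplification via privacy,
arXiv:2510.04527 (2025).

\bibitem{WZ} Z.~Wu and S.-Q.~Zhou, Extreme capacities in generalized direct sum
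channels, arXiv:2510.10711 (2025).

\bibitem{IGAMS} S.~Iyer, S.~Ghosal, R.~G.~Ahmed, A.~Meiburg and G.~Smith,
Symmetric-side channels, Fisher informations and dimensionality,
arXiv:2612.21041 (2026).

\bibitem{Devetak} I.~Devetak, The private classical capacity and quantum capacity
of a quantum channel, \emph{IEEE Trans.\ Inf.\ Theory} \textbf{51}, 44 (2005).

\bibitem{BDS} C.~H.~Bennett, D.~P.~DiVincenzo and J.~A.~Smolin, Capacities of
quantum erasure channels, \emph{Phys.\ Rev.\ Lett.} \textbf{78}, 3217 (1997).

\bibitem{Frenkel} P.~E.~Frenkel, Integral formula for quantum relative entropy
implies data processing inequality, \emph{Quantum} \textbf{7}, 1102 (2023).

\bibitem{HT} C.~Hirche and M.~Tomamichel, Quantum R\'enyi and $f$-divergences from
integral representations, \emph{Commun.\ Math.\ Phys.} \textbf{405}, 208 (2024).

\bibitem{CL} H.-C.~Cheng and P.-C.~Liu, Error exponents for quantum packing
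problems via an operator layer cake theorem, arXiv:2507.06232 (2025).

\bibitem{LHC} P.-C.~Liu, C.~Hirche and H.-C.~Cheng, Layer cake representations for
quantum divergences, arXiv:2507.07065 (2025).

\bibitem{FR} O.~Fawzi and R.~Renner, Quantum conditional mutual information and
approximate Markov chains, \emph{Commun.\ Math.\ Phys.} \textbf{340}, 575 (2015).

\bibitem{DR} N.~Datta and R.~Renner, Smooth entropies and the quantum information
spectrum, \emph{IEEE Trans.\ Inf.\ Theory} \textbf{55}, 2807 (2009).

\bibitem{RLD} B.~Regula, L.~Lami and N.~Datta, Tight relations and equivalences
between smooth relative entropies, arXiv:2501.12447 (2025).

\bibitem{ALBSK} M.~A.~Alhejji, N.~Lordi, O.~Baraskar, A.~Shlosberg and E.~Knill,
Constraints on recovering quantum information after erasure, arXiv:2607.17319
(2026).

\bibitem{CAS} C.~Castro-Landolt, R.~G.~Ahmed and G.~Smith, Optimal fidelity over
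zero-capacity erasure channels, arXiv:2611.30902 (2026).

\bibitem{Friedgut} E.~Friedgut, On the measure of intersecting families,
uniqueness and stability, \emph{Combinatorica} \textbf{28}, 503 (2008).

\bibitem{GHW} M.~Grassl, F.~Huber and A.~Winter, Entropic proofs of Singleton
bounds for quantum error-correcting codes, arXiv:2010.07902 (2020).

\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow, Product-state approximations
to quantum states, \emph{Commun.\ Math.\ Phys.} \textbf{342}, 47 (2016).

\end{thebibliography}

\end{document}
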